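# A sequential barycentric projected-subgradient algorithm for equilibrium problems, with optimal deterministic complexity for monotone components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems in Hilbert spaces whose bifunction is a sum of $N$ components. Our algorithm visits the components one at a time, in any order within each sweep, and uses one diagonal subgradient and one projection onto the feasible set per visit. Under pseudomonotonicity and suitable continuity and boundedness conditions, it converges strongly to the solution nearest to the starting point, without paramonotonicity. Suppose the components are monotone and Lipschitz in their second argument with known constants, and the feasible set is bounded. Then, after normalization, dual gap $\varepsilon$ is reached with $O(\varepsilon^{-2}+N\varepsilon^{-1})$ component subgradients, instead of the usual $O(N\varepsilon^{-2})$. This order is optimal among deterministic methods in infinite dimension. We also show that the barycentric algorithm of Hieu and Moudafi need not converge strongly under their hypotheses.

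**Keywords.** Diagonal subgradient; Equilibrium problem; Incremental method; Oracle complexity; Strong convergence.

**2020 Mathematics Subject Classification.** 90C33, 65K15, 90C60.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$, and bifunctions $f_1,\dots,f_N:C\times C\to\mathbb R$. With $f=f_1+\dots+f_N$, we wish to solve the equilibrium problem

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{EP}$$

Its solution set is denoted by $S$. Convex programs, saddle point problems, variational inequalities and Nash games all take this form [4]. We have access to the components only through their diagonal subgradients. Computing one such vector for one component is a *call*.

Building on the method of Santos and Scheimberg [15], Hieu and Moudafi [9] introduced the barycentric projected-subgradient method

$$w_n^i\in\partial_{\delta_n}f_i(x_n,\cdot)(x_n),\qquad x_{n+1}=\frac1N\sum_{i=1}^N P_C(x_n-\alpha_nw_n^i). \tag{BPM}$$

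Their main result [9, Theorem 3.1 and Remark 4.1] asserts strong convergence when $f$ is pseudomonotone, paramonotone and weakly upper semicontinuous in its first argument, and the subgradients are bounded on bounded sets. No rate is given. The last step of the proof passes from a weak cluster point to a strong limit. This is valid in finite dimension, but Example 5.1 shows that the assertion fails in general.

In [9, Remark 4.4] the authors ask for a sequential counterpart of (BPM). The splitting methods of Anh and Hai [1] and of Duc and Le [7] solve a strongly convex program for each component. With subgradients alone, the natural candidate is the incremental method

$$w_t\in\partial f_{i_t}(u_t,\cdot)(u_t),\qquad u_{t+1}=P_C(u_t-\alpha_tw_t), \tag{ISM}$$

where $i_t$ runs cyclically through the components. Nedić and Bertsekas [13] analyzed it for minimization. Bello Cruz and Díaz Millán [3] proved weak ergodic convergence of a related scheme for monotone operators. Strong convergence without paramonotonicity is known when more information is available. Dinh, Thanh, Tuyen and Chen [6] obtain it even for nonmonotone problems, using extragradient subproblems for the whole bifunction. Díaz Millán [5] obtains it for monotone operators, using an approximate Minty-gap oracle.

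To compare costs, suppose that $\operatorname{diam}C\le R$, that each $f_i$ is monotone, and that each $f_i(y,\cdot)$ is $(\Gamma/N)$-Lipschitz. Let $\varepsilon$ be the desired dual gap and put $\kappa=\Gamma R/\varepsilon\ge1$.

- A method that evaluates all components at a common point, as (BPM) does, needs order $N\kappa^2$ calls in the worst case (Remark 4.2).
- The classical guarantee for (ISM) is also $O(N\kappa^2)$ [13]. Communication sliding [12] reduces the number of averaging rounds in minimization, but its guarantee still involves order $\varepsilon^{-2}$ subgradients of every component.
- Sampling the index at random gives $O(\kappa^2)$ calls, with the accuracy guaranteed in expectation or in probability; see [10] for variational inequalities.
- For deterministic methods, the known lower bounds are $\Omega(\kappa^2)$, due to Nemirovski and Yudin [14], and $\Omega(N\kappa)$, due to Woodworth and Srebro [18]. For minimization, the latter is attained in [18] using exact proximal maps of the components.

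The main contribution of this paper is to close the gap between $N\kappa^2$ and $\kappa^2+N\kappa$. We construct a deterministic sequential algorithm with the following properties.

1. It converges strongly to $P_S(x_0)$ under Conditions A and B of Section 3, which do not include paramonotonicity. Every problem admitted in [9] is covered by treating $f$ as one component. To split $f$, we need components that are either monotone and Lipschitz on bounded sets in the second argument, or Lipschitz and weakly upper semicontinuous in the first.
2. In the monotone Lipschitz setting above, with $\Gamma$, $R$ and $\varepsilon$ given, it reaches gap $\varepsilon$ within $12\kappa^2+3N\kappa$ calls, whatever order is used in each sweep.
3. If, in addition, $f$ is strongly pseudomonotone with known modulus $\mu$, it comes within distance $\varepsilon\le\Gamma/\mu$ of the solution after $O\big(\Gamma^2/(\mu\varepsilon)^2+N\Gamma/(\mu\varepsilon)\big)$ calls.

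Both counts are optimal for deterministic methods in infinite dimension. To our knowledge they are new even for minimizing a finite sum of Lipschitz convex functions. The saving is impossible if only the sum $f$ is assumed monotone.

Section 2 collects the tools we need. Section 3 contains the algorithm and the main theorem. Section 4 discusses parameters and lower bounds, and Section 5 gives two examples.

## 2. Preliminaries

We write $B(x,r)$ for the closed ball with center $x$ and radius $r$. The metric projection $P_C$ is nonexpansive and satisfies $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$. We often use the identities

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2, \tag{2.1}$$

$$\frac1m\sum_{j=1}^m\|a_j-y\|^2=\|\bar a-y\|^2+\frac1m\sum_{j=1}^m\|a_j-\bar a\|^2,\qquad \bar a=\frac1m\sum_{j=1}^m a_j. \tag{2.2}$$

**Definition 2.1.** A bifunction $g$ on $C$ is called

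(i) *monotone* if $g(x,y)+g(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$;

(iii) *strongly pseudomonotone with modulus* $\mu>0$ if $g(x,y)\ge0$ implies $g(y,x)\le-\mu\|x-y\|^2$.

**Standing assumption.** For all $i$ and all $x\in C$, the function $f_i(x,\cdot)$ is convex and lower semicontinuous, and $f_i(x,x)=0$.

For $\delta\ge0$, the diagonal $\delta$-subdifferential of $f_i$ at $z\in C$ is

$$\partial_\delta f_i(z,\cdot)(z)=\{w\in H:\ \langle w,y-z\rangle\le f_i(z,y)+\delta\ \text{ for all } y\in C\}.$$

A call with data $i$, $z\in C$ and $\delta\in(0,1]$ returns one element of this set. Exact subgradients are allowed. The *dual gap* is

$$\operatorname{Gap}(x)=\sup_{y\in C}f(y,x)\ge0 .$$

For $f(x,y)=\varphi(y)-\varphi(x)$ it equals $\varphi(x)-\inf_C\varphi$. The following form of Minty's lemma is standard.

**Lemma 2.1.** *If $f$ is pseudomonotone and each $f(\cdot,y)$ is upper semicontinuous on line segments, then $S=\{x\in C:\operatorname{Gap}(x)=0\}$. In particular, $S$ is closed and convex.*

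*Proof.* Pseudomonotonicity gives one inclusion. Conversely, let $\operatorname{Gap}(x)=0$, $y\in C$ and $y_t=x+t(y-x)$ with $t\in(0,1)$. Then
$$0=f(y_t,y_t)\le(1-t)f(y_t,x)+tf(y_t,y)\le tf(y_t,y).$$
Dividing by $t$ and letting $t\to0$ gives $f(x,y)\ge0$. Finally, $\operatorname{Gap}$ is convex and lower semicontinuous. □

**Lemma 2.2** ([19]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n$, where $\theta_n\in[0,1]$, $\sum_n\theta_n=\infty$ and $\limsup_n b_n\le0$. Then $a_n\to0$.*

## 3. A Sequential Barycentric Projected-subgradient Algorithm

In (ISM), different components are evaluated at different points, and the resulting bias can persist from sweep to sweep. We add two corrections. First, each component carries a multiplier that drives the mean of its evaluation points toward the common mean. Second, before each evaluation, the running point moves slightly toward the barycenter of the preceding sweep. The second correction produces a negative term that cancels the error introduced by the first.

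The ingredients have precedents. The multiplier update is a truncated form of the one in Spingarn's method of partial inverses [17]. Attraction to a moving average appears in elastic averaging [20]. The outer step is Halpern's iteration [8] applied to ergodic means, as in [16].

**Algorithm 3.1** (Sequential barycentric algorithm).

**Initialization.** Choose $x_0\in C$, numbers $G_1,\dots,G_N>0$, and parameters $\theta_n\in[0,1]$, $\beta_n>0$, $K_n\in\{1,2,\dots\}$ for $n\ge0$.

**Stage $n$.**

**Step 1.** Set $u_{1,0}=c_1=x_n$, $v_1^1=\dots=v_1^N=0$, and

$$G=\Big(\sum_{i=1}^NG_i^2\Big)^{1/2},\qquad \alpha=\frac{\beta_n}{G\sqrt{N+5K_n}},\qquad \delta=\min\Big\{1,\frac{\alpha G^2}{2N}\Big\}.$$

**Step 2.** For $k=1,\dots,K_n$, perform the following *sweep*. Put $\bar v_k=\frac1N\sum_iv_k^i$. For $j=1,\dots,N$, take any index $i$ not yet used in this sweep, and compute

$$z_k^i=\frac{Nu_{k,j-1}+c_k}{N+1},\qquad w_k^i\in\partial_\delta f_i(z_k^i,\cdot)(z_k^i),\qquad u_{k,j}=P_C\big(z_k^i-\alpha(w_k^i+v_k^i-\bar v_k)\big).$$

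If $\|w_k^i\|>G_i$, double $G_i$ and return to Step 1. At the end of the sweep, put $\bar z_k=\frac1N\sum_iz_k^i$ and

$$u_{k+1,0}=u_{k,N},\qquad c_{k+1}=\frac1N\sum_{j=1}^Nu_{k,j},\qquad v_{k+1}^i=P_{B(0,G_i)}\Big(v_k^i+\frac{z_k^i-\bar z_k}{N\alpha}\Big).$$

**Step 3.** Set

$$y_n=\frac1{K_n}\sum_{k=1}^{K_n}\bar z_k,\qquad x_{n+1}=\theta_nx_0+(1-\theta_n)y_n.$$

We suppress the index $n$ in quantities internal to a stage. All the points $u_{k,j}$, $c_k$, $z_k^i$, $y_n$, $x_n$ lie in $C$. A sweep costs $N$ calls, $N$ projections onto $C$ and $O(N)$ vector operations, like one iteration of (BPM). The algorithm stores $O(N)$ vectors.

For strong convergence we impose the following conditions on the parameters.

**A1.** $\theta_n>0$, $\theta_n\to0$ and $\sum_n\theta_n=\infty$.

**A2.** $\beta_n^2/\theta_n\to0$ and $K_n\beta_n^2\to\infty$.

The conditions on the problem are as follows.

**B1.** $f$ is pseudomonotone and $S\ne\emptyset$.

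**B2.** The vectors returned by calls at points of any bounded subset of $C$ form a bounded set.

**B3.** One of the following holds.

- (a) Each $f_i$ is monotone, each $f_i(x,\cdot)$ is Lipschitz on bounded subsets of $C$, and each $f(\cdot,y)$ is upper semicontinuous on line segments.
- (b) Each $f_i(\cdot,y)$ is weakly sequentially upper semicontinuous. If $N\ge2$, it is also Lipschitz on $C$.

Any problem satisfying the hypotheses of [9, Theorem 3.1], even without paramonotonicity, satisfies B1, B2 and B3(b) with $N=1$. A call to $f$ then returns the sum of diagonal $(\delta/2)$-subgradients of its two terms. Note also that B3(a) involves no weak continuity in the first argument.

For the complexity bounds we use one more condition.

**M.** Each $f_i$ is monotone. With the numbers $G_i$ chosen at initialization, $f_i(y,\cdot)$ is $G_i$-Lipschitz on $C$ for every $y\in C$, and calls to $f_i$ return vectors of norm at most $G_i$.

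Under M no doubling occurs. We then write

$$\Gamma=\Big(N\sum_{i=1}^NG_i^2\Big)^{1/2},\qquad K(s)=\Big\lceil \frac{5s^2}{N}+s\Big\rceil\quad(s>0).$$

Thus $\Gamma\ge\sum_iG_i$, with equality when the $G_i$ coincide. Unequal constants are discussed in Remark 4.3.

**Theorem 3.1.** *The following statements hold for every choice of order within the sweeps of Algorithm 3.1.*

*(i) Assume A1, A2 and B1–B3. Then only finitely many doublings occur. The sequences $\{x_n\}$ and $\{y_n\}$, and the sequence of all points at which calls are made, converge strongly to $P_S(x_0)$.*

*(ii) Assume M, and let $T_n=NK_n$ be the number of calls in stage $n$. For all choices of the parameters and all $y\in C$,*

$$f(y,y_n)\le\Gamma\Big(\frac{\|x_n-y\|^2}{\beta_n}+\frac{\beta_n}2\Big)\sqrt{\frac5{T_n}+\frac{N^2}{T_n^2}}. \tag{3.1}$$

*In particular, let $\operatorname{diam}C\le R$ and $\kappa=\Gamma R/\varepsilon\ge1$. If $\beta_0=R$ and $K_0=K(3\kappa/2)$, then*

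$$\operatorname{Gap}(y_0)\le\varepsilon\qquad\text{and}\qquad T_0\le12\kappa^2+3N\kappa .$$

*(iii) Assume M, and suppose that $f$ is strongly pseudomonotone with modulus $\mu$ and that $p\in S$. Take $\theta_n=0$, $\beta_n=2^{-n}\Gamma/\mu$ and $K_n=K(33\cdot2^n)$. Then*

$$\|x_n-p\|\le2^{-n}\Gamma/\mu,$$

*and $x_n$ is computed with at most $1815\cdot4^n+34N\,2^n$ calls in total.*

*Proof.* The proof consists of seven claims. Within a stage, put $d_k^i=z_k^i-\bar z_k$ and

$$E_k(y)=\frac N{N+1}\big(\|u_{k,0}-y\|^2+\|c_k-y\|^2\big).$$

Note that $E_1(y)=\frac{2N}{N+1}\|x_n-y\|^2$.

**Claim 1.** *Suppose that $m$ sweeps, $0\le m\le K_n$, have been completed since the last execution of Step 1. For all $y\in C$ and all $q^i\in B(0,G_i)$,*

$$E_{m+1}(y)+2\alpha\sum_{k=1}^m\sum_{i=1}^N\big(\langle q^i,d_k^i\rangle-f_i(z_k^i,y)\big)\le E_1(y)+\beta_n^2. \tag{3.2}$$

*Proof of Claim 1.* Fix a completed sweep $k$ and put $g^i=w_k^i+v_k^i-\bar v_k$. By (2.2),
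$$\sum_i\|v_k^i-\bar v_k\|^2\le\sum_i\|v_k^i\|^2\le G^2 .$$
Since $\|w_k^i\|\le G_i$, the triangle inequality in $H^N$ gives $\sum_i\|g^i\|^2\le4G^2$.

Let $a_j=\|u_{k,j}-y\|^2$, and let $i$ be the index used at position $j$. Nonexpansiveness of $P_C$ gives

$$a_j\le\|z_k^i-y\|^2+2\alpha\langle g^i,y-z_k^i\rangle+\alpha^2\|g^i\|^2 .$$

Since $z_k^i-c_k=\frac N{N+1}(u_{k,j-1}-c_k)$, identity (2.1) gives

$$\|z_k^i-y\|^2=\frac N{N+1}a_{j-1}+\frac1{N+1}\|c_k-y\|^2-\frac1N\|z_k^i-c_k\|^2 .$$

Moreover, $c_{k+1}$ is the barycenter of $u_{k,1},\dots,u_{k,N}$, so

$$\begin{aligned}\sum_{j=1}^N\Big(a_j-\frac N{N+1}a_{j-1}\Big)&=\frac1{N+1}\sum_{j=1}^Na_j+\frac N{N+1}(a_N-a_0)\\&\ge\frac N{N+1}\big(\|c_{k+1}-y\|^2+a_N-a_0\big).\end{aligned}$$

Combine these three relations, and use $\sum_i\|z_k^i-c_k\|^2\ge\sum_i\|d_k^i\|^2$, which follows from (2.2). We obtain

$$E_{k+1}(y)\le E_k(y)-\frac1N\sum_i\|d_k^i\|^2+2\alpha\sum_i\langle g^i,y-z_k^i\rangle+4\alpha^2G^2. \tag{3.3}$$

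The vectors $v_k^i-\bar v_k$ sum to zero, and so do the vectors $d_k^i$. Hence

$$\sum_i\langle v_k^i-\bar v_k,y-z_k^i\rangle=-\sum_i\langle v_k^i,d_k^i\rangle .$$

We also have $\langle w_k^i,y-z_k^i\rangle\le f_i(z_k^i,y)+\delta$ and $2\alpha N\delta\le\alpha^2G^2$. Thus (3.3) yields

$$E_{k+1}(y)\le E_k(y)-\frac1N\sum_i\|d_k^i\|^2+2\alpha\sum_i\big(f_i(z_k^i,y)-\langle v_k^i,d_k^i\rangle\big)+5\alpha^2G^2. \tag{3.4}$$

Now put $V_k=N\alpha^2\sum_i\|v_k^i-q^i\|^2$. Since $q^i\in B(0,G_i)$, the multiplier update gives

$$V_{k+1}\le V_k+2\alpha\sum_i\langle v_k^i-q^i,d_k^i\rangle+\frac1N\sum_i\|d_k^i\|^2. \tag{3.5}$$

When (3.4) and (3.5) are added, the terms $\|d_k^i\|^2$ and $\langle v_k^i,d_k^i\rangle$ cancel. What remains is

$$E_{k+1}(y)+V_{k+1}\le E_k(y)+V_k+2\alpha\sum_i\big(f_i(z_k^i,y)-\langle q^i,d_k^i\rangle\big)+5\alpha^2G^2 .$$

Sum over $k=1,\dots,m$. Since $V_{m+1}\ge0$, $V_1\le N\alpha^2G^2$ and $(N+5K_n)\alpha^2G^2=\beta_n^2$, we get (3.2).

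In Claims 2–5 we assume the hypotheses of (i). By Lemma 2.1, the point $p=P_S(x_0)$ is well defined. Put $\rho_n=\|x_n-p\|$.

**Claim 2.** *There is $\Lambda\ge0$ such that*

$$\sum_if_i(z^i,p)\le\Lambda\sum_i\|z^i-c\|\qquad\text{for all } c,z^1,\dots,z^N\in C. \tag{3.6}$$

*Proof of Claim 2.* Pseudomonotonicity gives $f(\cdot,p)\le0$ on $C$. Under B3(b), take $\Lambda=0$ if $N=1$. If $N\ge2$, take a common Lipschitz constant of the functions $f_i(\cdot,p)$.

Assume B3(a) and let $C'=C\cap B(p,1)$. The restriction of $f_i(p,\cdot)$ to $C'$ is convex and Lipschitz, so it has a convex Lipschitz extension to $H$. The point $p$ minimizes the sum of these extensions over $C'$. The subdifferential sum rule therefore provides $s_1,\dots,s_N\in H$ such that

$$f_i(p,z)\ge\langle s_i,z-p\rangle,\qquad \Big\langle\sum_is_i,z-p\Big\rangle\ge0$$

for all $z\in C'$. By convexity these inequalities hold for all $z\in C$. Monotonicity of the components now gives

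$$\sum_if_i(z^i,p)\le\sum_i\langle s_i,p-z^i\rangle\le\sum_i\langle s_i,c-z^i\rangle .$$

So $\Lambda=\max_i\|s_i\|$ works.

**Claim 3.** *The points $x_n$ and all call points lie in a bounded set, and only finitely many doublings occur. There is a constant $M'$ such that every call point $z$ of stage $n$ satisfies*

$$\|z-p\|^2\le\rho_n^2+M'\beta_n^2. \tag{3.7}$$

*Proof of Claim 3.* Consider an execution of Step 2, up to and including a call that triggers a doubling, if there is one. Put $h=2\alpha G$. At each step that triggers no doubling, $\|w_k^i+v_k^i-\bar v_k\|\le2G$, so $\|u_{k,j}-z_k^i\|\le h$.

We show by induction that

$$\|u_{k,j}-c_k\|\le(N+1)h,\qquad \|z_k^i-c_k\|\le Nh. \tag{3.8}$$

Initially $u_{1,0}=c_1$. If $\|u_{k,j-1}-c_k\|\le(N+1)h$, then the next call point satisfies $\|z_k^i-c_k\|\le Nh$ and $\|z_k^i-u_{k,j-1}\|\le h$. Unless a doubling occurs, it follows that $\|u_{k,j}-c_k\|\le(N+1)h$ and $\|u_{k,j}-u_{k,j-1}\|\le2h$. At the end of a sweep,

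$$\|u_{k+1,0}-c_{k+1}\|\le\frac1N\sum_{j=1}^N2h(N-j)=(N-1)h .$$

This proves (3.8).

By (3.6) and (3.8), each completed sweep satisfies $\sum_if_i(z_k^i,p)\le2\Lambda N^2\alpha G$. Let $G^0$ be the initial value of $G$, so that $G\ge G^0$ at all times. Apply (3.2) with $y=p$, $q^i=0$ and $m=k-1$, and use $5K_n\alpha^2G^2\le\beta_n^2$. This gives

$$E_k(p)\le\frac{2N}{N+1}\rho_n^2+\Big(1+\frac{\Lambda N^2}{G^0}\Big)\beta_n^2 .$$

The midpoint $\bar u_k=(u_{k,0}+c_k)/2$ satisfies $\|\bar u_k-p\|^2\le\frac{N+1}{2N}E_k(p)$. By (3.8),
$$\|z_k^i-\bar u_k\|\le2Nh\le 2N\beta_n/\sqrt{K_n}.$$
Condition A2 implies $\inf_nK_n\beta_n^2>0$, so the last quantity is at most a constant times $\beta_n^2$. Hence there is a constant $M_0$, independent of $n$ and of the doublings, such that every call point $z$ of stage $n$ satisfies

$$\|z-p\|\le(\rho_n^2+M_0\beta_n^2)^{1/2}+M_0\beta_n^2\le\max\{\rho_n,1\}+2M_0\beta_n^2. \tag{3.9}$$

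Let $A=\sup_n\beta_n^2/\theta_n$, which is finite. Since $y_n$ is a mean of call points, every completed stage satisfies

$$\rho_{n+1}\le(1-\theta_n)\max\{\rho_n,1\}+\theta_n(\rho_0+2M_0A).$$

Thus $\rho_n\le\max\{1,\rho_0+2M_0A\}$ for every stage that is reached. By (3.9), all call points lie in one bounded set. By B2 the returned vectors are bounded, so there are only finitely many doublings and every stage is completed. Squaring the first inequality in (3.9) gives (3.7).

For the completed execution of stage $n$, define

$$\hat z_n^i=\frac1{K_n}\sum_{k=1}^{K_n}z_k^i,\qquad \sigma_n=\frac1{NK_n}\sum_{k=1}^{K_n}\sum_{i=1}^N\|z_k^i-y_n\|^2 .$$

**Claim 4.** *If $\sigma_n\to0$ and $y_n\rightharpoonup\bar x$ along a subsequence, then $\bar x\in S$.*

*Proof of Claim 4.* All limits are taken along the subsequence. Clearly $\bar x\in C$. The number $G$ is eventually constant and $K_n\beta_n^2\to\infty$, so $\alpha K_n\to\infty$. Fix $y\in C$. Then (3.2), with $q^i=0$ and $m=K_n$, gives

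$$\liminf_n\ \sum_{i=1}^N\frac1{K_n}\sum_{k=1}^{K_n}f_i(z_k^i,y)\ge0. \tag{3.10}$$

Assume B3(a). By monotonicity and Jensen's inequality, (3.10) implies $\limsup_n\sum_if_i(y,\hat z_n^i)\le0$. Since $\|\hat z_n^i-y_n\|^2\le N\sigma_n$, we have $\hat z_n^i\rightharpoonup\bar x$. Each $f_i(y,\cdot)$ is weakly lower semicontinuous, so $f(y,\bar x)\le0$. As $y$ is arbitrary, Lemma 2.1 gives $\bar x\in S$.

Assume B3(b) and fix $i$. The proportion $\pi_n$ of indices $k$ with $\|z_k^i-y_n\|^2>\sqrt{\sigma_n}$ is at most $N\sqrt{\sigma_n}$, which tends to $0$. For large $n$, let $\zeta_n$ maximize $f_i(\cdot,y)$ among the remaining points $z_k^i$. Then $\zeta_n\rightharpoonup\bar x$.

By weak sequential compactness and upper semicontinuity, $f_i(\cdot,y)$ has a finite upper bound $U$ on the bounded set of call points. Therefore

$$\limsup_n\frac1{K_n}\sum_kf_i(z_k^i,y)\le\limsup_n\big((1-\pi_n)f_i(\zeta_n,y)+\pi_nU\big)\le f_i(\bar x,y).$$

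Summing over $i$ and using (3.10), we get $f(\bar x,y)\ge0$. Hence $\bar x\in S$.

**Claim 5.** *Assertion (i) holds.*

*Proof of Claim 5.* By (2.2) and (3.7),
$$\|y_n-p\|^2\le\rho_n^2+M'\beta_n^2-\sigma_n .$$
Apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with $a=(1-\theta_n)(y_n-p)$ and $b=\theta_n(x_0-p)$. This gives $\rho_{n+1}^2\le(1-\theta_n)\rho_n^2+\theta_nb_n$, where

$$b_n=2\langle x_0-p,x_{n+1}-p\rangle+\frac{M'\beta_n^2}{\theta_n}-\frac{(1-\theta_n)\sigma_n}{\theta_n}.$$

Suppose that $b_n\ge\eta>0$ along a subsequence. The first two terms of $b_n$ are bounded, so $\sigma_n=O(\theta_n)$ along this subsequence, and hence $\sigma_n\to0$. Pass to a further subsequence with $y_n\rightharpoonup\bar x$. Claim 4 gives $\bar x\in S$. Since $x_{n+1}-y_n\to0$, along this subsequence

$$\limsup b_n\le2\langle x_0-p,\bar x-p\rangle\le0,$$

which is a contradiction. Thus $\limsup_n b_n\le0$, and Lemma 2.2 gives $\rho_n\to0$. Since $\beta_n\to0$, inequality (3.7) shows that the call points, and therefore the points $y_n$, converge to $p$ as well.

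**Claim 6.** *Assertion (ii) holds.*

*Proof of Claim 6.* Define $\hat z_n^i$ as above, so that $\sum_kd_k^i=K_n(\hat z_n^i-y_n)$. Inequality (3.2) holds simultaneously for all admissible $q^i$. We may therefore choose $q^i\in B(0,G_i)$ with

$$\langle q^i,\hat z_n^i-y_n\rangle=G_i\|\hat z_n^i-y_n\| .$$

Monotonicity, Jensen's inequality and the Lipschitz property in M give

$$\frac1{K_n}\sum_k\big(\langle q^i,d_k^i\rangle-f_i(z_k^i,y)\big)\ge G_i\|\hat z_n^i-y_n\|+f_i(y,\hat z_n^i)\ge f_i(y,y_n).$$

Sum over $i$ and apply (3.2) with $m=K_n$. Then

$$2\alpha K_nf(y,y_n)\le2\|x_n-y\|^2+\beta_n^2 .$$

This is (3.1), because

$$\frac{\beta_n}{\alpha K_n}=\frac{G\sqrt{N+5K_n}}{K_n}=\Gamma\sqrt{\frac5{T_n}+\frac{N^2}{T_n^2}}.$$

If $K=K(s)$, then $K(K-5s^2/N)\ge s^2$. Hence $T=NK$ satisfies

$$\sqrt{\frac5T+\frac{N^2}{T^2}}\le\frac1s,\qquad T\le5s^2+N(s+1). \tag{3.11}$$

For $s=3\kappa/2$ and $\beta_0=R$, we get $\operatorname{Gap}(y_0)\le3\Gamma R/(2s)=\varepsilon$ and $T_0\le12\kappa^2+3N\kappa$.

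**Claim 7.** *Assertion (iii) holds.*

*Proof of Claim 7.* We use the usual restart argument; compare [11]. First,

$$\mu\|x_0-p\|^2\le-f(x_0,p)\le\Gamma\|x_0-p\|,$$

so $\|x_0-p\|\le\beta_0$. Assume that $\|x_n-p\|\le\beta_n$, and suppose that $D=\|y_n-p\|>\beta_n/2$. Put $t=\beta_n/(4D)\in(0,1/2)$ and $y=p+t(y_n-p)$.

Strong pseudomonotonicity gives $f(y,p)\le-\mu t^2D^2$. Convexity gives $0\le(1-t)f(y,p)+tf(y,y_n)$. Hence

$$f(y,y_n)\ge\mu t(1-t)D^2=\frac{\mu\beta_n}4\Big(D-\frac{\beta_n}4\Big)>\frac{\mu\beta_n^2}{16}.$$

On the other hand, $\|x_n-y\|\le5\beta_n/4$. So (3.1) and (3.11) give

$$f(y,y_n)\le\frac{33}{16}\cdot\frac{\Gamma\beta_n}{33\cdot2^n}=\frac{\mu\beta_n^2}{16}.$$

This contradiction shows that $\|x_{n+1}-p\|=D\le\beta_{n+1}$. Summing the second bound in (3.11) over the stages $0,\dots,n-1$ gives the stated number of calls. □

## 4. Further remarks

**Remark 4.1.** Conditions A1 and A2 leave $\beta_0$ and $K_0$ free. For a prescribed $\varepsilon$, one run can therefore have both the complexity in (ii) and the convergence in (i), when the hypotheses of both parts hold.

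If no accuracy is prescribed, take any sequence $\omega_n\to\infty$ with $1\le\omega_n\le n+1$, and set

$$K_n=2^n,\qquad\beta_n=R/\omega_n,\qquad\theta_n=1/\omega_n .$$

Then A1 and A2 hold. Under M and $\operatorname{diam}C\le R$, the point $y_n$ costs fewer than $2T_n$ calls in total, and

$$\operatorname{Gap}(y_n)\le\tfrac32\,\omega_n\Gamma R\big(\sqrt{5/T_n}+N/T_n\big).$$

This choice loses only the factor $\omega_n$, which may grow arbitrarily slowly.

We turn to lower bounds. A *deterministic method* knows $C$ and the constants of the problem. It selects each call, and finally its output $\hat x\in C$, as a function of the previous answers. The two constructions below are adapted from Nemirovski and Yudin [14] and from Woodworth and Srebro [18]. We give the details in order to cover the distance to the solution as well as the gap.

**Proposition 4.1.** *Let $H$ be infinite-dimensional, $T\ge N\ge2$ and $\Gamma,R,\mu>0$. Put $\psi=T^{-1/2}+N/T$. For every deterministic method making at most $T$ calls, the following hold, even with exact subgradients.*

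*(a) There is a convex minimization problem on $B(0,R)$, satisfying M with $G_i=\Gamma/N$, for which $\operatorname{Gap}(\hat x)\ge\Gamma R\psi/64$.*

*(b) There is a problem on a ball, satisfying M with $G_i=2\Gamma/N$ and strongly pseudomonotone with modulus $\mu$, whose solution $p$ satisfies $\|\hat x-p\|\ge\Gamma\psi/(100\mu)$.*

*Proof.* We build orthonormal vectors $e_1,\dots,e_k$, with $k=2m$, while the method runs. Each new vector is chosen orthogonal to all call points announced so far. The vectors $e_{m+1},\dots,e_k$ are chosen last and are also orthogonal to $\hat x$. Put

$$b=R/\sqrt k,\qquad \xi_0\equiv b,\qquad \xi_r(x)=\langle x,e_r\rangle,\qquad p=b\sum_{r=1}^ke_r .$$

Then $\|p\|=R$.

*First construction.* Let $m=T$ and

$$\varphi_i=\frac\Gamma N\max_{1\le r\le k}(b-\xi_r)\qquad(i=1,\dots,N).$$

Choose $e_r$ when the $r$-th call point $z$ is announced. Then $\xi_s(z)=0$ for all $s\ge r$, so the maximum is attained at some $s\le r$. Return the subgradient $-(\Gamma/N)e_s$. Put $\sigma=\Gamma/\sqrt k=\Gamma/\sqrt{2T}$.

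*Second construction.* Divide the calls into $m=\lceil T/\lfloor N/2\rfloor\rceil\le4T/N$ rounds, each of at most $\lfloor N/2\rfloor$ calls. Choose $e_r$ at the end of round $r$. Let $J_r$ be the set of components not called in round $r$, with $J_r=\{1,\dots,N\}$ for $r>m$. Then $|J_r|\ge N/2$. Define

$$\varphi_i=\frac{\Gamma}{2N\sqrt k}\sum_{s\le k:\ i\in J_s}|\xi_{s-1}-\xi_s| .$$

Suppose component $i$ is called at $z$ in round $r$. The term $s=r$ is absent from $\varphi_i$. The terms $s>r$ vanish at $z$ and have $0$ as a subgradient there. A subgradient of $\varphi_i$ can therefore be formed from the terms $s<r$, which are already defined. Put $\sigma=\Gamma/(4k)\ge\Gamma N/(32T)$.

In both constructions each $\varphi_i$ is convex and $(\Gamma/N)$-Lipschitz on $H$. The sum $\varphi=\sum_i\varphi_i$ satisfies $\varphi(p)=0$ and

$$\varphi(x)\ge\sigma\sqrt k\max_{1\le r\le k}\big(b-\xi_r(x)\big)\ge\sigma\Big(R-\frac{\langle x,p\rangle}R\Big). \tag{4.1}$$

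Use the construction with the larger $\sigma$, so that $\sigma\ge\Gamma\psi/64$.

For (a), take $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$. Since $\xi_k(\hat x)=0$, inequality (4.1) gives $\operatorname{Gap}(\hat x)\ge\varphi(\hat x)\ge\sigma R$.

For (b), use the ball of radius $R=\sigma/\mu$ and the components

$$f_i(x,y)=\varphi_i(y)-\varphi_i(x)+\frac\mu N\langle x,y-x\rangle .$$

Add $\mu z/N$ to the answer given at $z$. Since $\sigma\le\Gamma$, condition M holds with $G_i=2\Gamma/N$. Also $f(x,y)+f(y,x)=-\mu\|x-y\|^2$. By (4.1), $f(p,y)\ge0$ for all $y$, so $p$ is the solution. Finally,

$$\|\hat x-p\|\ge b\sqrt m=\frac{\sigma}{\sqrt2\,\mu}\ge\frac{\Gamma\psi}{100\mu}.\qquad\square$$

Thus the counts in Theorem 3.1(ii) and (iii) are optimal up to absolute factors once $\Gamma R/\varepsilon$, respectively $\Gamma/(\mu\varepsilon)$, exceeds an absolute constant.

**Remark 4.2.** The saving requires both sequential evaluation and a hypothesis on the individual components.

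Suppose first that a method always evaluates all $N$ components at the same point. With $T$ calls it visits $T/N$ points. The first construction, with $m=T/N$, gives $\operatorname{Gap}(\hat x)\ge\Gamma R\sqrt{N/(2T)}$. Hence (BPM) needs order $N\kappa^2$ calls, for every deterministic choice of stepsizes and of averaging.

Next, suppose that only the sum is required to be monotone. Take $\varphi$ from the first construction with $m=\lceil2T/N\rceil$, and let

$$f_i(x,y)=\lambda_i(x)\big(\varphi(y)-\varphi(x)\big).$$

At each point, $\lfloor N/2\rfloor$ of the weights $\lambda_i$ are $0$ and the others are $1/\lceil N/2\rceil$. The zero weights are assigned to the components called first at that point. Then $f(x,y)=\varphi(y)-\varphi(x)$ is monotone, and each $f_i(x,\cdot)$ is convex and $(2\Gamma/N)$-Lipschitz.

A nonzero answer at a point requires more than $N/2$ calls there. So subgradients of $\varphi$ are revealed at no more than $m$ points, and we choose $e_r$ when the $r$-th such point arises. For $T\ge N$ this gives $\operatorname{Gap}(\hat x)\ge\Gamma R\sqrt{N/(6T)}$ for every deterministic method.

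**Remark 4.3.** Assume M and $\operatorname{diam}C\le R$. We may replace $f_i$ by $n_i$ copies of $f_i/n_i$, each with constant $G_i/n_i$. The choice $n_i=\lceil NG_i/\sum_jG_j\rceil$ produces at most $2N$ components, with $\Gamma\le\sqrt2\sum_iG_i$. Up to absolute factors, the complexity bounds therefore hold with $\sum_iG_i$ in place of $\Gamma$.

Copies also allow a separate budget for each component, which is useful already for $N=2$. Take any positive integers $n_i$, any $K_0\ge\sum_in_i$, and $\beta_0=R$. In stage $0$, component $i$ is called $T^{(i)}=n_iK_0$ times, and (3.1) gives

$$\operatorname{Gap}(y_0)\le4R\Big(\sum_{i=1}^N\frac{G_i^2}{T^{(i)}}\Big)^{1/2}. \tag{4.2}$$

In infinite dimension, this order is optimal for deterministic methods with these budgets. To see it, let $k_i=T^{(i)}+1$ and

$$\varphi_i=G_i\max_{r\le k_i}\big(b_i-\langle\cdot,e_{i,r}\rangle\big).$$

Choose the orthonormal vectors $e_{i,r}$ as in the first construction, at the $r$-th call to component $i$. Choose the remaining ones orthogonal also to the output. Take $b_i$ proportional to $G_i/k_i$, with $\sum_ik_ib_i^2=R^2/4$. On $B(0,R/2)$, the output then has gap at least

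$$\sum_iG_ib_i=\frac R2\Big(\sum_i\frac{G_i^2}{k_i}\Big)^{1/2}.$$

## 5. Examples

**Example 5.1** (Failure of strong convergence for (BPM)). Weak convergence without strong convergence is a familiar feature of monotone evolutions; see Baillon [2]. The following linear example satisfies all the hypotheses of [9, Theorem 3.1].

Let $C=H=L^2([0,1];\mathbb C)$, regarded as a real Hilbert space. Define $(Jx)(\xi)=\mathrm i\,\xi x(\xi)$. Let $Dx$ be the solution $u$ of $-u''=x$ with $u(0)=u(1)=0$. Then $J$ is skew with $\|J\|=1$. The operator $D$ is self-adjoint, $\|D\|=\pi^{-2}$, and $\langle Dx,x\rangle>0$ for $x\neq0$. Put

$$f_1(x,y)=\langle Jx,y-x\rangle,\qquad f_2(x,y)=\langle Dx,y-x\rangle .$$

Both components are monotone, and their diagonal $\delta$-subdifferentials are $\{Jx\}$ and $\{Dx\}$. The function $f(\cdot,y)$ is concave and continuous, hence weakly upper semicontinuous. We have $S=\{0\}$. Since $f(y,0)=-\langle Dy,y\rangle$ vanishes only at $y=0$, the paramonotonicity condition of [9] holds.

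Take the stepsizes

$$\alpha_n=\frac{1}{(n+1)\max\{1,\|w_n^1\|,\|w_n^2\|\}},$$

which are admissible in [9]. As long as $\|x_n\|\le1$, method (BPM) reads

$$x_{n+1}=\big(I-\tau_n(J+D)\big)x_n,\qquad \tau_n=\frac1{2n+2}.$$

Let $t_0=21$, $t_{n+1}=t_n+\tau_n$ and $g_n(\xi)=\frac12e^{-\mathrm it_n\xi}$. Start from $x_0=g_0$. Taylor's formula gives $\|g_{n+1}-(I-\tau_nJ)g_n\|\le\tau_n^2/4$. Direct integration gives

$$(Dg_n)(\xi)=\frac{e^{-\mathrm it_n\xi}-(1-\xi)-\xi e^{-\mathrm it_n}}{2t_n^2},$$

so $\|Dg_n\|\le t_n^{-2}$. By monotonicity, $\|I-\tau_n(J+D)\|\le(1+2\tau_n^2)^{1/2}\le e^{\tau_n^2}$. Hence, while $\|x_n\|\le1$,

$$\|x_{n+1}-g_{n+1}\|\le e^{\tau_n^2}\|x_n-g_n\|+\frac{\tau_n^2}4+\frac{\tau_n}{t_n^2}.$$

Now $\sum_n\tau_n^2=\pi^2/24<1/2$ and $\sum_n\tau_n/t_n^2\le\int_{20}^\infty s^{-2}ds=1/20$. By induction,

$$\|x_n-g_n\|\le e^{1/2}\Big(\frac18+\frac1{20}\Big)<0.3,\qquad 0.2<\|x_n\|<0.8$$

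for all $n$. So (BPM) does not converge strongly to the unique solution. Conditions B1, B2 and B3(a) hold here, so Algorithm 3.1 converges strongly under A1 and A2.

**Example 5.2** (A market with many scenarios). Consider the Nash–Cournot bifunction of [9, Section 5], averaged over $N$ scenarios on a box $C\subset\mathbb R^m$:

$$f_i(x,y)=\frac1N\big(\langle P_ix+Q_iy+q_i,y-x\rangle+h_i(y)-h_i(x)\big).$$

Assume that each $h_i$ is finite and convex on $\mathbb R^m$, and that $Q_i$ and $P_i-Q_i$ have positive semidefinite symmetric parts. Then $f_i(x,\cdot)$ is convex, and

$$f_i(x,y)+f_i(y,x)=\frac1N\langle(Q_i-P_i)(y-x),y-x\rangle\le0 .$$

A solution exists because $C$ is compact and $f$ is continuous and convex in its second argument. Paramonotonicity may fail, since skew matrices $P_i$ are allowed.

Let $\Gamma$ bound, on $C\times C$, the subgradients in $y$ of all the functions $Nf_i$, viewed as functions on $\mathbb R^m$. Using these subgradients, conditions B1–B3 and M hold with $G_i=\Gamma/N$. Let $R=\operatorname{diam}C$ and $\kappa=\Gamma R/\varepsilon$. Whenever $N\le\kappa$, Theorem 3.1(ii) gives gap $\varepsilon$ with at most $15\kappa^2$ scenario evaluations. This bound does not depend on the number of scenarios, and it holds when they are read in a fixed cyclic order.

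## 6. Conclusions

We have given a sequential barycentric algorithm that converges strongly to the nearest solution under Conditions A and B, without paramonotonicity. For monotone Lipschitz components on a bounded set, it lowers the deterministic dimension-free cost from $N\kappa^2$ to $\kappa^2+N\kappa$ calls, which is the best possible order.

Two questions remain. The first is whether the slowly growing factor in Remark 4.1 can be removed while keeping strong convergence. The second is whether the optimal order can be reached with fewer than order $N$ stored vectors. We have not tested the algorithm numerically.
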